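# A Lifting Theorem for Quantum Zero-Sum Games via Labeled Matrix Multiplicative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a quadratic factor and logarithms, how many qubits a one-turn quantum zero-sum game needs to decide a function whose input bits are hidden in long blocks. Let $f$ be any partial function of $W$ bits, and replace each bit by the OR of $N$ bits. Suppose that a game with $d$ message qubits, $q$ queries and constant gap decides the result, and that $N$ exceeds a fixed polynomial in $q$ and $W$. Then $f$ has a monotone decision list of width $O(d^2/\log N)$. This bound is optimal, and a list of width $k$ conversely gives a classical game with $O(k\log N)$ message bits. As a consequence, $\mathsf{AM}\cap\mathsf{coAM}\not\subseteq\mathsf{QRG}(1)$ relative to a classical oracle. The proof uses matrix multiplicative weights to construct one sparse approximate equilibrium for many games at once.

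---

A classical zero-sum game with exponentially many moves still has near-optimal strategies of polynomial support [Alt94, LY94]. Much of the complexity theory of such games rests on this fact. It identifies the problems decided by one-turn games with the class $\mathsf S_2^{\mathsf P}$ [FIKU08], which lies in $\mathsf{ZPP}^{\mathsf{NP}}$ [Cai07].

Quantum strategies have no such short descriptions in general. Jain and Watrous [JW09] computed approximate equilibria of quantum games by matrix multiplicative weights, in order to prove that the corresponding class $\mathsf{QRG}(1)$ lies in $\mathsf{PSPACE}$. Vasconcelos, Vlatakis-Gkaragkounis, Mertikopoulos, Piliouras and Jordan [VVM⁺23] reduced the iteration count for $d$ qubits from $O(d/\epsilon^2)$ to $O(d/\epsilon)$, and lower bounds for their dynamics appear in [SVX26]. The power of the games themselves is much less understood, although $\mathsf{QRG}(1)$ equals the whole entangled quantum polynomial hierarchy [GY24]. This leads to our first question:

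*What can the equilibrium of a quantum zero-sum game decide with a limited number of qubits?*

We use the model of [JW09, VVM⁺23] and give the referee oracle access to an input. Alice and Bob independently send mixed states $\alpha$ and $\beta$, on $d\ge1$ qubits in total, to the referee Roger. The input $x\in\{0,1\}^{[W]\times[N]}$ has $W$ blocks of length $N$. Roger runs a quantum circuit with $q\ge1$ queries
$$O_x=\mathbb 1-2\sum_{a,j}x_{a,j}P_{a,j},$$
where the $P_{a,j}$ are mutually orthogonal projectors. This form covers standard and controlled queries. He then measures and pays Alice an amount in $[-1,1]$, which Bob loses. If $U_x$ is the resulting payoff observable, we write
$$u_x(\alpha,\beta)=\operatorname{Tr}[U_x(\alpha\otimes\beta)],\qquad \operatorname{val}(x)=\max_\alpha\min_\beta u_x(\alpha,\beta)=\min_\beta\max_\alpha u_x(\alpha,\beta).$$
A language is in $\mathsf{QRG}(1)$ if a polynomial-time referee with payoffs $\pm1$ has value at least $1/3$ on yes-instances and at most $-1/3$ on no-instances.

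Earlier limitations concern other or more restricted models. Ghosh and Watrous [GW20] placed such games in the counting hierarchy when one message is classical or is measured first. Approximate counting is hard for a single quantum prover relative to an oracle [AKKT20]. Oracle lower bounds are also known for towers of $\mathsf{QMA}$ oracles [AIK22, Wan26] and for alternating classical proofs [AB24]. Classically, Santha [San89] separated $\mathsf{AM}$ from $\Sigma_2^{\mathsf P}$ by an oracle.

Two competing quantum messages pose a further difficulty. An honest player can send a superposition of exponentially many witnesses, and Roger can interfere it with the opponent's state. Sampling a few of the witnesses may then destroy a winning strategy. We therefore also ask:

*Can a learning algorithm find equilibria that use only a few witnesses?*

For witnesses hidden at random in long blocks, we (i) construct such equilibria, (ii) derive an **optimal lifting theorem** from decision lists to quantum games, and (iii) deduce that, relative to an oracle, quantum games cannot simulate even $\mathsf{AM}\cap\mathsf{coAM}$.

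## LABELED MATRIX MULTIPLICATIVE WEIGHTS (L-MMW) METHOD

Fix a position $z_a\in[N]$, called a *needle*, in each block $a\in[W]$. For $Y\subseteq[W]$, consider the input whose ones are exactly the pairs $(a,z_a)$ with $a\in Y$. We write $O_Y$, $U_Y$, $u_Y$ and $\operatorname{val}(Y)$ for this input, leaving $z$ implicit.

**Theorem 1 (Common Sparse Equilibrium).** *Let $0<\epsilon\le1$ and $N\ge(80qW^2/\epsilon)^4$. Let $\mathcal Y$ be a nonempty family of subsets of $[W]$, and let $z$ be uniform in $[N]^W$. Algorithm 1 returns a set $K$, contained in some member of $\mathcal Y$, and states $\bar\alpha,\bar\beta$. These states are determined by a record that lists $z_a$ only for $a\in K$. Put*
$$\Gamma=\max_{\substack{Y,Y'\in\mathcal Y\\ K\subseteq Y\cap Y'}}\Big[\max_\alpha u_Y(\alpha,\bar\beta)-\min_\beta u_{Y'}(\bar\alpha,\beta)\Big].$$
*Then*
$$\mathbb E\,\Gamma\le\epsilon\qquad\text{and}\qquad \mathbb E\,|K|\le\frac{3\cdot10^5\,d^2}{\epsilon^3\ln N}.$$

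Taking $Y=Y'$ shows that $\Gamma$ bounds the duality gap of $(\bar\alpha,\bar\beta)$ in every game of the family that contains $K$. In particular $\Gamma\ge0$, and the values of all these games differ by at most $\Gamma$. The algorithm is a proof device: it knows $z$ and need not be efficient.

In words, each player splits its weight matrix into pieces, labeled by the needles that Roger's queries have hit. It plays a single sampled piece, which reveals only the needles in that label.

To define the pieces, suppose that one player has played the state $\gamma$. The other player's feedback in game $Y$ is
$$G_Y=\operatorname{Tr}_B[U_Y(\mathbb 1\otimes\gamma)]\ \text{ for Alice},\qquad G_Y=-\operatorname{Tr}_A[U_Y(\gamma\otimes\mathbb 1)]\ \text{ for Bob}.$$
It is Hermitian with norm at most one. Purifying $\gamma$ and running Roger's circuit forward and backward gives
$$G_Y=C_{2q}\,O_Y\,C_{2q-1}\cdots C_1\,O_Y\,C_0,$$
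where the contractions $C_i$ depend only on $\gamma$ and the circuit. Number the queries from right to left.

A *discovery* $\iota$ of size $r\ge1$ consists of query numbers $i_1<\dots<i_r$ and distinct blocks $a_1,\dots,a_r$. Put $R(\iota)=\{a_1,\dots,a_r\}$. For $S$ disjoint from $R(\iota)$, obtain $G_S^\iota$ from the product above by two replacements:

- query $i_l$ becomes $-2P_{a_l,z_{a_l}}$;
- every other query $i$ becomes $O_{S\cup\{a_l\,:\,i_l<i\}}$.

For $S\subseteq Y$ we have
$$G_Y=G_S+\sum_{\iota:\ R(\iota)\subseteq Y\setminus S}G_S^\iota. \tag{1}$$
To see this, expand the queries in order using $O_Y=O_{S'}-2\sum_{a\in Y\setminus S'}P_{a,z_a}$, where $S'$ consists of $S$ and the blocks discovered so far.

Each player $p$ keeps a matrix $X_S^{p,\varphi}$ on its own space for every *label* $S\subseteq[W]$ and every angle $\varphi\in[-\pi/2,\pi/2]$. Let $K_t$ be the set of blocks revealed before round $t$. A label $S$ is *active at time $t$* if $K_t\cup S$ lies in some member of $\mathcal Y$. With $\|\cdot\|_2$ the Frobenius norm, define
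$$Z_t^{p,\varphi}(\theta)=\sum_{S\text{ active at time }t}\theta^{|S|}\,\|X_S^{p,\varphi}\|_2^2,$$
using the matrices at the start of round $t$. Let $d\mu=\frac2\pi\cos\varphi\,d\varphi$. This measure has mass $4/\pi$, and $\cos\varphi\,d\mu$ is a probability measure.

**ALGORITHM 1: Labeled Matrix Multiplicative Weights**

**Define** $\eta=\epsilon/10$, $T=\lceil4d/\eta^2\rceil$ and $K_0=\emptyset$. For all $p,\varphi$, set $X_\emptyset^{p,\varphi}=\mathbb 1$ and all other matrices to zero.

**For** $t=0,\dots,T-1$:

1. A fair coin selects the **mover** $p$. An angle $\varphi_t$ is drawn from $\cos\varphi\,d\mu$.
2. The mover **samples** an active label $S_t$, choosing $S$ with probability $W^{|S|}\|X_S^{p,\varphi_t}\|_2^2/Z_t^{p,\varphi_t}(W)$.
3. The mover **plays** $\gamma_t=XX^\dagger/\|X\|_2^2$, where $X=X_{S_t}^{p,\varphi_t}$. Set $K_{t+1}=K_t\cup S_t$.
4. The other player **updates** its matrices for every $\varphi$ and $S$. With $\zeta=\eta e^{i\varphi}$, $K=K_{t+1}$ and $G$ its feedback against $\gamma_t$,
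$$X_S\leftarrow(\mathbb 1+\zeta G_{K\cup S})X_S+\zeta\sum_{\iota:\ R(\iota)\subseteq S\setminus K}G^\iota_{K\cup(S\setminus R(\iota))}\,X_{S\setminus R(\iota)}. \tag{2}$$

**Output** $K=K_T$ and the averages $\bar\alpha,\bar\beta$ of the states played by Alice and by Bob. A player who never moves outputs the maximally mixed state.

The *record* consists of the coins, the drawn angles, the labels $S_t$ and the needles $z_{S_t}$.

Three ingredients have antecedents. Sampling both players' moves under one potential goes back to Grigoriadis and Khachiyan [GK95]. The labels resemble the databases of the recording method [Zha19, HM21]. The complex step sizes adapt the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel [SBT17].

## LIFTING DECISION LISTS TO QUANTUM GAMES

Let $f$ be a partial Boolean function on subsets of $[W]$. The function $f\circ\mathrm{OR}_N$ applies $f$ to the set of nonzero blocks of $x$.

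A *monotone decision list* is a sequence of pairs $(L_i,b_i)$ with $L_i\subseteq[W]$ and $b_i\in\{0,1\}$. On input $Y$ it outputs $b_i$ for the first $i$ with $L_i\subseteq Y$. Its *width* is $\max_i|L_i|$. Let $k(f)$ be the least width of a list that computes $f$ on its domain.

**Theorem 2 (Main Result).**

*(a) Suppose that a game with $d$ qubits and $q$ queries has value at least $c+\Delta$ on the 1-inputs of $f\circ\mathrm{OR}_N$ and at most $c$ on its 0-inputs, where $0<\Delta\le 2$. This is required only for inputs with at most one 1 per block. If $N\ge(240qW^2/\Delta)^4$, then*
$$k(f)\le\frac{2\cdot10^7\,d^2}{\Delta^3\ln N}.$$

*(b) Conversely, $f\circ\mathrm{OR}_N$ is decided without error by a classical game with $O(k(f)\log(WN))$ message bits and $2k(f)$ queries.*

*(c) For constant gap, the bound in (a) is optimal up to a constant factor. For large $N$ and $\log N\le r\le N^{1/30}$, some function $f$ and classical game satisfy its hypotheses with $d=O(r)$ and $k(f)=\Omega(r^2/\log N)$.*

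*Proof.* (a) Let $\mathcal Y$ be any nonempty subset of the domain of $f$, and apply Theorem 1 with $\epsilon=\Delta/3$. By Markov's inequality, $\Gamma\ge\Delta$ has probability at most $1/3$, and $|K|$ exceeds twice its expectation bound with probability at most $1/2$. Fix an outcome in which neither happens. Then $|K|$ is at most the claimed width.

Some member of $\mathcal Y$ contains $K$. All such members have game values differing by less than $\Delta$, so $f$ takes a single value $b$ on them. Append $(K,b)$ to the list and remove these members from $\mathcal Y$. Starting from the whole domain and repeating gives a list for $f$.

(b) We may assume that the terms are distinct. Each player names a term and gives the position of a 1 in each of its blocks. Alice must name a term with output 1, and Bob a term with output 0. Roger checks the positions. The valid message with the earlier term wins, and Bob wins if neither message is valid. The correct player always wins by naming the first satisfied term.

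(c) Take $r$ groups of $s=\lceil r/\log N\rceil$ bits $y_i$. Call a group *true* if its parity is odd. The task is to distinguish at least $2r/3$ true groups from at most $r/3$. Encode $y$ as the set $\{(i,y_i)\}_i$, so that $W=2rs$.

In any list, the first term satisfied by a promise input must determine the answer. A term that completely fixes at most $r/3$ groups extends to both answers. Hence $k(f)>rs/3$.

In the game, Bob names a set $B$ of at most $r/3$ groups. Alice names two groups and gives needles for all their bits. She wins if she proves that a group outside $B$ is true. On a no-instance, Bob names all true groups and always wins. On a yes-instance, Alice picks two independent uniform true groups and wins with probability at least $3/4$. This game has $d=O(r+s\log N)=O(r)$ and $q=2s$. The condition on $N$ holds because $qW^2=O(r^5)$. ∎

The encoding in part (c) applies to any partial function $g$ on $\{0,1\}^M$. With $W=2M$, monotone lists on the sets $\{(i,y_i)\}_i$ are ordinary decision lists on $y$. Take $N=M^9$ and call the resulting OR-composition $\hat g$. Polylogarithmic list width characterizes the query analogue of $\mathsf P^{\mathsf{NP}}$ [GKPW19], so Theorem 2 gives a characterization.

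**Corollary 3.** *The function $\hat g$ has a quantum game with $d$, $q$ and $1/\Delta$ polylogarithmic in $M$ if and only if $g$ has a decision list of polylogarithmic width, that is, if and only if $g$ is in query $\mathsf P^{\mathsf{NP}}$.*

Thus every superpolylogarithmic query lower bound against $\mathsf P^{\mathsf{NP}}$ lifts to quantum games. On these inputs, quantum messages and randomization give at most a polynomial advantage over deterministic play. Hiding the bits is essential, because Roger can sample visible bits himself.

Distinguishing $|Y|\ge2W/3$ from $|Y|\le W/3$ needs width greater than $W/3$, by the first-term argument above. This extends the hardness of approximate counting to two competing provers.

**Corollary 4.** *A constant-gap quantum game that distinguishes at least $2W/3$ ones from at most $W/3$ ones among $WN$ bits has $d=\Omega(\sqrt{W\log N})$ or $q=\Omega(N^{1/4}/W^2)$.*

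**Corollary 5.** *Relative to some classical oracle, there is a language that lies in $\mathsf{AM}\cap\mathsf{coAM}$, in $\mathsf{BPP}^{\mathsf{UP}\cap\mathsf{coUP}}$ and in $\mathsf{ZPP}^{\mathsf{NP}}$, but not in $\mathsf{QRG}(1)$.*

*Proof.* For each $\ell$, let $M=2^\ell$ and $N=M^9$. The oracle contains a table encoding a string $y^\ell\in\{0,1\}^M$, with exactly one needle in each block $(i,y_i^\ell)$ and no other ones. Its addresses have length $\Theta(\ell)$. Each $y^\ell$ has at least $2M/3$ or at most $M/3$ ones. The language contains $1^\ell$ in the first case.

Every bit $y^\ell_i$ has a unique witness for its value, so the bits form a language in $\mathsf{UP}\cap\mathsf{coUP}$. Sampling a constant number of them decides our language. If Merlin supplies the needles for the sampled indices, we get protocols for the language and its complement. These can be given perfect completeness [FGM⁺89]. Choosing Arthur's coins and asking an $\mathsf{NP}$ oracle whether Merlin can answer then gives a zero-error algorithm.

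To diagonalize, enumerate the polynomial-time referees. For the next referee, choose a large $\ell$ beyond all tables fixed so far. Fix arbitrarily, within the promise, all other unfixed tables that it can reach on input $1^\ell$. It now defines a game on table $\ell$ with $d,q=\operatorname{poly}(\ell)$. Deciding $y^\ell$ needs list width greater than $M/3$. So by Theorem 2(a), the referee fails on some valid table. Fix that table and continue. Fill any remaining tables arbitrarily within the promise. ∎

Relative to this oracle, $\mathsf{QRG}(1)$ contains neither $\mathsf{QAM}$ nor $\mathsf{BQP}^{\mathsf{QMA}}$. It contains $\mathsf{NP}$, so it is not closed under randomized Turing reductions. Cai's inclusion $\mathsf S_2^{\mathsf P}\subseteq\mathsf{ZPP}^{\mathsf{NP}}$ is also strict there; we claim no priority for this classical special case.

## CONVERGENCE ANALYSIS

We now prove Theorem 1. Since $S_t$ is active, $K_{t+1}$ lies in a member of $\mathcal Y$, so the empty label is always active. The active labels are closed under taking subsets, and their family shrinks with time.

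Let $D_p$ be the dimension of player $p$'s space. The update multiplies $X_\emptyset$ by $\mathbb 1+\zeta G_K$, so
$$Z_t^{p,\varphi}(\theta)\ge\|X^{p,\varphi}_\emptyset\|_2^2\ge D_p(1-\eta)^{2t}\ge D_pe^{-3\eta t}. \tag{3}$$
In particular, all sampling distributions are well defined.

**Lemma 1 (Locality and Exactness).** *At each time, $X_S^{p,\varphi}$ is determined by the record so far and $z_S$. Each played state is determined by the record. For every $Y\supseteq K_T$, the final matrices satisfy*
$$\sum_{S\subseteq Y}X_S^{p,\varphi}=\prod_t\big(\mathbb 1+\eta e^{i\varphi}G_{Y,t}\big).$$
*Here $t$ ranges over the opponent's moves, with later factors on the left, and $G_{Y,t}$ is the feedback of round $t$.*

*Proof.* The right side of (2) involves only $\gamma_t$, needles in $K\cup S$, and matrices whose labels are subsets of $S$. The first two claims follow by induction.

For the last claim, sum (2) over $S\subseteq Y$ and collect the coefficient of each old matrix $X_S$. It is
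$$\mathbb 1+\zeta\Big(G_{K\cup S}+\sum_{\iota:\ R(\iota)\subseteq Y\setminus(K\cup S)}G^\iota_{K\cup S}\Big),$$
which equals $\mathbb 1+\zeta G_Y$ by (1). ∎

The next lemma is the key step. The record depends on unrevealed needles, but only through normalizing constants. Deleting these needles from the normalizing constants can only make the record more likely, so they remain hard to guess.

**Lemma 2 (Discoveries Are Rare).** *Condition on all coins and drawn angles. Fix a round $t$, the player who does not move in it, an angle $\varphi$, and $1\le\theta\le W\sqrt N$. Write $Z_t=Z_t^{p,\varphi}(\theta)$ for this player, and put*
$$A=\frac1{Z_t}\sum_{S\text{ active at time }t+1}\theta^{|S|}\,\|(\mathbb 1+\zeta G_{K_{t+1}\cup S})X_S\|_2^2,$$
*using the matrices before the update. Then*
$$\mathbb E\ln\frac{Z_{t+1}}{Z_t}\le\mathbb E A-1+3\eta^2.$$

*Proof.* Write $K=K_{t+1}$. Fix a discovery $\iota$ of size $r$, and let $R=R(\iota)$. Set $e_\iota=0$ if $R$ meets $K$. Otherwise define $e_\iota\ge0$ by
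$$e_\iota^2=\frac1{Z_t}\sum_{\substack{S\text{ active at time }t\\ S\cap R=\emptyset}}\theta^{|S|+r}\,\|G^\iota_{K\cup S}X_S\|_2^2.$$
We claim that
$$\mathbb E\,e_\iota^2\le(4\theta/N)^r. \tag{4}$$

Let $h$ be the record through round $t$, and let $\Pr_z(h)$ be its probability given $z$. Consider the modified algorithm that omits all labels meeting $R$ from its sampling distributions. Denote its normalizing constants by $Z^R_s$ and its law by $\Pr^R_z$.

Along a record that avoids $R$, both algorithms have the same matrices and the same sampling numerators, and $Z_s^R\le Z_s$. Therefore
$$\Pr\nolimits_z(h)\le\Pr\nolimits^R_z(h)\qquad\text{whenever }h\text{ avoids }R.$$
By Lemma 1, none of the following depends on $z_R$: the law $\Pr^R_z$ and, given such an $h$, the constants $Z_t^R$, the state $\gamma_t$, and the matrices $X_S$ with $S\cap R=\emptyset$.

In $\mathbb E\,e_\iota^2$, replace $\Pr_z$ by $\Pr_z^R$ and $Z_t$ by $Z_t^R$. Both changes can only increase it. Now fix $h$ and the needles outside $R$, and average over $z_R$.

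For any matrix $V$ that does not depend on $z_a$, orthogonality of the projectors gives
$$\mathbb E_{z_a}\|2P_{a,z_a}V\|_2^2\le\frac4N\|V\|_2^2.$$
In $G^\iota_{K\cup S}X_S$, everything to the right of query $i_l$ is independent of $z_{a_l},\dots,z_{a_r}$. All factors other than the inserted projectors and $X_S$ are contractions. Averaging over $z_{a_r},\dots,z_{a_1}$ in this order yields
$$\mathbb E_{z_R}\|G^\iota_{K\cup S}X_S\|_2^2\le(4/N)^r\|X_S\|_2^2.$$
The sum over $S$ now cancels $Z^R_t$, and $\Pr_z^R$ has total mass one. This proves (4).

There are at most $\binom{2q}{r}W^r$ discoveries of size $r$. For $e=\sum_\iota e_\iota$, Minkowski's inequality and the hypothesis $N^{1/4}\ge8qW^2/\eta$ give
$$(\mathbb E\,e^2)^{1/2}\le\big(1+2W\sqrt{\theta/N}\big)^{2q}-1\le\exp\!\big(4qW^{3/2}N^{-1/4}\big)-1\le\eta.$$

If $S$ is active at time $t+1$, then $S\setminus R(\iota)$ is active at time $t$. For fixed $\iota$, the map $S\mapsto S\setminus R(\iota)$ is injective on labels containing $R(\iota)$. The triangle inequality applied to (2) therefore gives
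$$\sqrt{Z_{t+1}/Z_t}\le\sqrt A+\eta e.$$
Since $\sqrt A\le1+\eta$,
$$\mathbb E[Z_{t+1}/Z_t]\le\mathbb EA+2(1+\eta)\eta^2+\eta^4\le\mathbb EA+3\eta^2.$$
Finally use $\ln y\le y-1$. ∎

The feedback matrices do not commute, so we need a way to pass from their ordered product to their sum. This is the purpose of the angles. The following is a half-disc variant of the interpolation argument of [SBT17].

**Lemma 3 (Complex Step Sizes).** *Let $G_1,\dots,G_\tau$ be Hermitian with norm at most one, let $0<\eta<1$, and put $F(w)=(\mathbb 1+w\eta G_\tau)\cdots(\mathbb 1+w\eta G_1)$. Then*
$$\eta\,\lambda_{\max}\Big(\sum_tG_t\Big)\le\int\ln\|F(e^{i\varphi})\|\,d\mu+\frac{\tau\eta^2}4.$$

*Proof.* The function $\psi(w)=\ln\|F(w)\|+\frac{\tau\eta^2}2\operatorname{Re}w^2$ is continuous on the closed unit disc and subharmonic inside it. It is nonpositive on the imaginary diameter, because $\|\mathbb 1+iy\eta G_t\|\le e^{y^2\eta^2/2}$.

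Let $H$ be the Poisson integral of the boundary function that equals $\psi$ on the right semicircle and is odd under $w\mapsto-\bar w$. Then $H$ vanishes on the imaginary diameter. The maximum principle for bounded functions, with the two exceptional boundary points $\pm i$, gives $\psi\le H$ on the right half-disc. As $x\downarrow0$,
$$\psi(x)=x\eta\,\lambda_{\max}\Big(\sum_tG_t\Big)+O(x^2),\qquad H(x)=x\int\psi(e^{i\varphi})\,d\mu+O(x^2).$$
Compare the linear terms and use $\int\cos2\varphi\,d\mu=4/(3\pi)<1/2$. ∎

**Proof of Theorem 1.** Define the potential
$$\Phi_t=\sum_{p}\int\ln Z_t^{p,\varphi}(W)\,d\mu(\varphi).$$
Initially $\Phi_0=\frac4\pi d\ln2\le d$.

*Step 1: the potential grows slowly.* The mover's term cannot increase, because its matrices are unchanged and labels only become inactive.

Condition on $z$ and the record before round $t$. Let $(S,\alpha)$ and $(S',\beta)$ be independent samples of the label and state that Alice and Bob would play, each with its own random angle. Put
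$$g=\begin{cases}u_{K_t\cup S\cup S'}(\alpha,\beta)&\text{if }K_t\cup S\cup S'\text{ lies in a member of }\mathcal Y,\\0&\text{otherwise.}\end{cases}$$
For $\rho=XX^\dagger/\|X\|_2^2$ and Hermitian $G$ with norm at most one,
$$\|(\mathbb 1+\zeta G)X\|_2^2\le\|X\|_2^2\big(1+2\eta\cos\varphi\operatorname{Tr}[G\rho]+\eta^2\big).$$

Suppose that Bob moves. Alice's label $S$ stays active exactly in the first case of the definition of $g$, and labels that become inactive contribute nothing to $A$. Also, $\cos\varphi\,d\mu$ is exactly the distribution of her angle. So with $\theta=W$,
$$\mathbb E\int(A-1)\,d\mu\le2\eta\,\mathbb Eg+\tfrac4\pi\eta^2.$$
If Alice moves, the same bound holds with $-g$ in place of $g$, because the game is zero-sum. The fair coin cancels the two first-order terms.

Taking total expectations and using Lemma 2 gives $\mathbb E[\Phi_{t+1}-\Phi_t]\le\frac{16}\pi\eta^2\le6\eta^2$. Hence
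$$\mathbb E\,\Phi_T\le d+6\eta^2T. \tag{5}$$

*Step 2: the potential controls every remaining game.* Let $Y\in\mathcal Y$ contain $K_T$. Every subset of $Y$ is active at time $T$. By Cauchy–Schwarz,
$$\Big\|\sum_{S\subseteq Y}X_S^{p,\varphi}\Big\|^2\le\Big(\sum_{S\subseteq Y}W^{-|S|}\Big)Z_T^{p,\varphi}(W)\le \mathrm e\,Z_T^{p,\varphi}(W),$$
where $\mathrm e$ is Euler's number.

Choose $Y,Y'$ attaining $\Gamma$, and put $v=\max_\alpha u_Y(\alpha,\bar\beta)$ and $v'=\min_\beta u_{Y'}(\bar\alpha,\beta)$. Let $T_A$ and $T_B$ count the moves of Alice and Bob. The sum of Alice's feedback matrices in game $Y$ has largest eigenvalue $T_Bv$. The sum of Bob's in game $Y'$ has largest eigenvalue $-T_Av'$. Lemmas 1 and 3 give
$$\Phi_T\ge2\eta(T_Bv-T_Av')-\frac{\eta^2T}2-\frac8\pi.$$
Since $|v|,|v'|\le1$, we have $T_Bv-T_Av'\ge\frac T2\Gamma-|T_B-T_A|$. Also $\mathbb E|T_B-T_A|\le\sqrt T$. Together with (5) and $T\ge4d/\eta^2$, this yields
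$$\mathbb E\,\Gamma\le\frac{d+3}{\eta T}+\frac{13}2\eta+\frac2{\sqrt T}\le\frac{17}2\eta\le\epsilon.$$

*Step 3: few needles are revealed.* Apply Lemma 2 with $\theta=W\sqrt N$, using only $A\le(1+\eta)^2$. For every $p$ and $\varphi$,
$$\mathbb E\ln Z_t^{p,\varphi}(W\sqrt N)\le\ln D_p+3\eta t.$$
Given $z$, the earlier record, the mover $p$ and the angle $\varphi$, the expectation of $N^{|S_t|/2}$ is $Z_t^{p,\varphi}(W\sqrt N)/Z_t^{p,\varphi}(W)$. The mover and the angle are independent of $z$ and the earlier record. Jensen's inequality and (3) therefore give
$$\tfrac12\ln N\cdot\mathbb E|S_t|\le6\eta T.$$
Summing over the rounds and using $T\le5d/\eta^2$,
$$\mathbb E|K_T|\le\frac{12\eta T^2}{\ln N}\le\frac{3\cdot10^5\,d^2}{\epsilon^3\ln N}.$$
The claim about the record is Lemma 1. ∎

The argument needs all relevant inputs to agree away from a few hidden positions. Statistical zero-knowledge problems, whose instances differ on a constant fraction of the oracle, fall outside it. We leave this case open.

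**Conjecture 1.** *There is a classical oracle relative to which $\mathsf{SZK}\not\subseteq\mathsf{QRG}(1)$.*
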